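\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Online Ranking with Constraints: Optimal Guarantees for Every Number of Price Refreshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online constrained ranking, $n$ sessions arrive in random order and $m$ items must be ranked in each. The goal is to maximize engagement while delivering at least $b_t$ units of traffic to each of $T$ partners. Shah, Soni and Chevalier learn shadow prices once, and reach accuracy $\epsilon$ when every $b_t$ is of order $\epsilon^{-3}T\log(m^2n)$. The known algorithms that need only $\epsilon^{-2}\log T$ change their behavior after every session.

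We determine what is possible when the serving rule may be refreshed $r$ times. With the commitments sorted increasingly and failure probability $\delta$, the threshold is
\[
b_t=\Theta\Big(\epsilon^{-2-\frac{1}{2^r-1}}\,\log\frac{2t}{\delta}\Big),
\]
with absolute constants. Above it, on instances with feasibility margin $\xi$, our algorithm meets every commitment in full and has competitive ratio $1-\epsilon/\xi$. The matching lower bound holds for every commitment vector and every $t=\Omega(r^4)$, even for arbitrary serving rules and adaptively timed refreshes. In particular, $\log_2\log_2(1/\epsilon)\pm O(1)$ refreshes are necessary and sufficient to reach the $\epsilon^{-2}$ rate of fully adaptive algorithms. The upper bound holds constraint by constraint: after $O(\log\log n)$ refreshes, on any feasible instance, partner $t$ is short by $O(\sqrt{b_t\log(2t/\delta)})$, however small the other commitments are.
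\end{abstract}

\section{Introduction}
This paper is about how often an online ranking system has to update its prices. A web portal sees a stream of sessions, and in each one it assigns documents to the slots of a page. It wants high user engagement. It has also promised its partners certain totals of clicks or views over the whole stream. Shah, Soni and Chevalier \cite{SSC} formulated this traffic-shaping problem and proposed to attach a price $\lambda_t$ to each commitment. A session with engagement matrix $C$ and delivery matrices $A_t$ is then ranked by
\begin{equation}\label{eq:form}
\texttt{MaxWeightMatching}\Big(C+\sum_{t=1}^T\lambda_tA_t\Big).
\end{equation}

In this design the servers keep no state: an offline job reads the logs and publishes prices. The main theorem of \cite{SSC} covers a single run of that job. It requires
\begin{equation}\label{eq:old}
\min_t b_t=\Omega\Big(\frac{T\log(m^2n)+\log(T/\epsilon)}{\epsilon^{3}}\Big).
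\end{equation}
Depending on a parameter, it gives either feasibility with no bound on the reward, or reward $(1-\epsilon)\OPT$ with a $1-2\epsilon$ fraction of each commitment. The analysis of periodic recomputation is left there as future work. We find the optimal replacement for \eqref{eq:old} for every number of recomputations, including one.

\textbf{Comparison to related work:} One-time price learning was introduced for packing constraints \cite{DH,AWY}. Agrawal, Wang and Ye \cite{AWY} showed that about $\log_2(1/\epsilon)$ price updates suffice for budgets of order $\epsilon^{-2}T\log(n/\epsilon)$, and that every algorithm needs budgets $\Omega(\epsilon^{-2}\log T)$. Molinaro and Ravi \cite{MR} removed the dependence on $n$ at the cost of another factor $T$. Logarithmic dependence on $T$ was reached in \cite{KRTV,AD,GM}, by algorithms that re-solve a linear program or update their prices at every arrival.

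For lower-bound constraints in random order, the strongest published guarantee we know is due to Gupta and Molinaro \cite{GM}, whose model also allows packing constraints. They obtain $(1-\epsilon)\OPT$ and $(1-\epsilon)b_t$ when $\min_tb_t$ and $\OPT$ are $\Omega(\epsilon^{-2}\log(T/\delta))$ and the program satisfies a stability condition. For the ranking problem we obtain the same conclusion with $O(\log\log(1/\epsilon))$ updates in place of $n$. We do not need stability, and our error for each constraint depends on its own commitment rather than on the smallest one. Zhang et al.\ \cite{Zhang} obtain exact feasibility under a margin assumption, for i.i.d.\ arrivals and with an update at every arrival.

The work closest to our case $r=1$ is that of Faw, Singla and Wang \cite{FSW}. They run a random-order algorithm on a $p$-fraction sample and serve each request from a random state of that run. This needs budgets of order $p^{-1}\epsilon^{-2}\log(T/\delta)$, for packing with rewards and for mixed packing and covering without an objective. At $p=\epsilon$ this is our one-refresh rate, and we use the same online-to-batch idea (see also \cite{CCG}). We add the reward guarantee under covering constraints, the per-constraint bounds, and the tight trade-off in $r$. Infrequent re-solving is studied in \cite{XGY,LWZ}, for i.i.d.\ inputs under further assumptions on the distribution.

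We borrow several other tools. The doubly exponential schedule and its exponent come from batched bandits \cite{PRCS,GHRZ}, as does the pigeonhole argument for adaptively timed updates \cite{GHRZ}. Our weight update combines the Prod rule \cite{CMS} with the normalization of multi-scale learning \cite{BDHN}. Using a sample linear program only to fix the scale of the prices follows \cite{AD}, where it is done for packing.

The contributions of the paper are as follows. Write
\[
\kappa_r:=2+\frac1{2^r-1},\qquad\text{so that }\kappa_1=3,\ \kappa_2=\tfrac73,\ \kappa_3=\tfrac{15}7,\ \ldots
\]
\begin{itemize}[leftmargin=*]
\item \textbf{Solution Form:} Each refresh publishes a list of price vectors. A server draws one at random and applies \eqref{eq:form}, so serving is stateless. Each refresh solves one linear program.
\item \textbf{Guarantees:} With $r$ refreshes, $b_t=\Omega(\epsilon^{-\kappa_r}\log(2t/\delta))$ replaces \eqref{eq:old}. Given a margin, one run is both exactly feasible and near-optimal (Theorem \ref{thm:main} and Corollary \ref{cor:main}).
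\item \textbf{Optimality:} No algorithm with $r$ refreshes can weaken this condition by more than an absolute constant factor, except possibly for the $O(r^4)$ smallest commitments (Theorem \ref{thm:lower}).
\end{itemize}

\textbf{Notation:} Sessions have labels $k\in[n]=\{1,\ldots,n\}$ and constraints have labels $t\in[T]$. The arrival order is $k_1,\ldots,k_n$, and $U_i=\{k_{i+1},\ldots,k_n\}$ is the set of sessions left after $i$ arrivals. For a scalar or vector function $\phi$ of the session, $\phi(V)$ is its \emph{average} over a set $V$. The convex hull of the $m\times m$ permutation matrices is $\mathcal B$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The positive and negative parts of a vector $x$ are $x^+,x^-\ge0$, and $\one$ is the all-ones vector.

\section{Formulation}\label{sec:formulation}
If session $k$ is ranked by the permutation matrix $P$, it earns the reward $\langle C_k,P\rangle$ and delivers $\langle A_{kt},P\rangle$ units to constraint $t$. These matrices are revealed when the session arrives, and its ranking is chosen at once. The commitments $0<b_1\le\cdots\le b_T$ are known in advance. As in \cite{SSC}, the benchmark $\OPT$ is the value of the hindsight program
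\begin{equation}\label{opt:P}
\begin{split}
\underset{P_1,\ldots,P_n\in\mathcal B}{\text{maximize}}&\qquad\sum_{k=1}^n\langle C_k,P_k\rangle\\
\text{subject to}&\qquad\sum_{k=1}^n\langle A_{kt},P_k\rangle\ge b_t\quad\forall t\in[T].
\end{split}
\end{equation}
We fix an optimal solution $(P_k^*)$ and put $c_k^*=\langle C_k,P_k^*\rangle$. The instance has \emph{margin} $\xi$ if \eqref{opt:P} remains feasible when $b$ is replaced by $(1+\xi)b$.

A \emph{serving rule} maps the matrices of a session to a probability distribution over rankings. An \emph{$r$-refresh algorithm} starts with some rule and ranks each session by an independent draw from the rule in force. Between sessions it may inspect the entire history and replace the rule, at most $r$ times in total. The algorithm of \cite{SSC} has $r=1$.

\section{The Algorithm}\label{sec:algorithm}
We first describe one refresh. It reads the first $2s$ sessions and takes confidence parameters $1\le L_1\le\cdots\le L_T$ with $\sum_te^{-L_t}\le1/2$. Define
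\[
\rho_t=\sqrt{\frac{sb_t}{nL_t}},\qquad w_t=\frac{n\rho_t}{b_t},\qquad J=\{t:\rho_t\ge1000\}.
\]
We multiply constraint $t$ by $w_t$. Its commitment per session becomes $\rho_t$, and its sampling error becomes of order one. Constraints outside $J$ are too small to be estimated from this sample, and the refresh ignores them. Price and delivery vectors below are indexed by $J$.

For a set $V$ of sessions and a target $\beta>0$, let $\mathrm{LP}(V,\beta)$ be the program
\begin{equation}\label{opt:S}
\begin{split}
\underset{P_k\in\mathcal B,\ k\in V}{\text{maximize}}&\qquad\sum_{k\in V}\langle C_k,P_k\rangle\\
\text{subject to}&\qquad\sum_{k\in V}w_t\langle A_{kt},P_k\rangle\ge|V|\beta_t\quad\forall t\in J.
\end{split}
\end{equation}
Its \emph{dual prices} are optimal multipliers of the displayed constraints. The response of session $k$ to prices $\lambda\ge0$ is
\[
P_k(\lambda)=\texttt{MaxWeightMatching}\Big(C_k+\sum_{t\in J}\lambda_tw_tA_{kt}\Big).
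\]
We write $c_k(\lambda)=\langle C_k,P_k(\lambda)\rangle$ and $a_k(\lambda)=(w_t\langle A_{kt},P_k(\lambda)\rangle)_{t\in J}$.

If the sample dual prices vanish, prices may still be needed to break ties. For this case we use a \emph{tie-breaking mode}, in which $P_k(\lambda)$ maximizes the price term among the permutations that maximize $\langle C_k,P\rangle$. This is a maximum-weight matching with lexicographic weights. In both modes, remaining ties are resolved in a fixed way.

\begin{algorithm}[!ht]
\caption{One refresh}\label{alg:learn}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} sessions $k_1,\ldots,k_{2s}$ and parameters $L_1,\ldots,L_T$. Put $L_0=L_1$ and $S=\{k_1,\ldots,k_s\}$.
\STATE If $J=\emptyset$ or $\mathrm{LP}(S,\rho-500\cdot\one)$ is infeasible, return the zero price vector. Otherwise let $\hat\lambda$ be dual prices of this program.
\STATE If $\hat\lambda\ne0$, put $R=4\|\hat\lambda\|_1$. If $\hat\lambda=0$, put $R=1$ and use tie-breaking mode.
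\STATE Put $\beta=\rho-750\cdot\one$, $p_t=e^{-L_t}$ for $t\in J$, and $p_0=1-\sum_{t\in J}p_t$. Put $\theta_t=L_t/s$ for $t\in J\cup\{0\}$.
\FOR{$i=1,\ldots,s$}
\STATE Put $\lambda_i=R\,(p_t)_{t\in J}$ and $g_i=a_{k_{s+i}}(\lambda_i)-\beta$. Put $g_{i0}=0$.
\STATE For $t\in J\cup\{0\}$ replace $p_t$ by $p_t(1-\theta_tg_{it})e^{\theta_t\nu}$, where $\nu\in\R$ is chosen so that the new weights sum to one.
\ENDFOR
\STATE {\bfseries Output:} the list $\lambda_1,\ldots,\lambda_s$, together with $w$ and the mode.
\end{algorithmic}
\end{algorithm}

Only the norm of $\hat\lambda$ is used. Each published vector $\lambda_i$ is computed before the session on which it is tested is read. This is what removes the union bound over all price vectors, which is the source of the factor $T\log(m^2n)$ in \eqref{eq:old}.

It is convenient to number the refreshes backwards in time. Put
\begin{equation}\label{eq:schedule}
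u=\epsilon^{\kappa_r-2},\qquad y_j=8^{-j}u^{2^j-1}\quad(0\le j\le r).
\end{equation}
Put $n_0=n$, and for $1\le j\le r$ put $s_j=\lfloor y_jn/2\rfloor$ and $n_j=2s_j$.

\begin{algorithm}[!ht]
\caption{Traffic-shaping with $r$ refreshes}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $n$, $b$, $r$, $\epsilon$, $\delta$.
\STATE Rank the first $n_r$ sessions with zero prices, that is, for maximum reward.
\FOR{$j=r,r-1,\ldots,1$}
\STATE Run Algorithm \ref{alg:learn} with $s=s_j$ and $L_t=L_{j,t}:=\ln(70\cdot2^jt^2/\delta)$.
\STATE (Phase $j$.) For each session $k$ in positions $n_j+1,\ldots,n_{j-1}$, draw $\lambda$ uniformly from the list and output $P_k(\lambda)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}
We keep the assumptions of \cite{SSC}, except that strict feasibility is weakened to feasibility.
\begin{enumerate}[leftmargin=*]
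\item \textbf{Assumption 1:} The set of sessions is arbitrary, and their order is uniformly random.
\item \textbf{Assumption 2:} Program \eqref{opt:P} is feasible.
\item \textbf{Assumption 3:} The algorithm knows $n$.
\item \textbf{Assumption 4:} All rewards $\langle C_k,P\rangle$ and deliveries $\langle A_{kt},P\rangle$ lie in $[0,1]$.
\end{enumerate}

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ with the following property. Let $r\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Algorithm \ref{alg:main} is an $r$-refresh algorithm, and with probability at least $1-\delta$ its rankings $P_k$ satisfy both of the following.
\begin{enumerate}
\item For every $t\in[T]$,
\[
\sum_{k=1}^n\langle A_{kt},P_k\rangle\ge(1-\epsilon)b_t-K_0\sqrt{\epsilon^{2-\kappa_r}\,b_t\ln(2t/\delta)}.
\]
\item $\displaystyle\sum_{k=1}^n\langle C_k,P_k\rangle\ge\OPT-K_0\sqrt{\OPT\,\ln(2/\delta)}$.
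\end{enumerate}
In addition:
\begin{enumerate}[resume]
\item The expected reward is at least $(1-\delta)\OPT$. This holds even if the rewards are arbitrary non-negative numbers.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
There is an absolute constant $K_1$ with the following property. Let $r,\epsilon,\delta$ be as above and suppose that
\begin{equation}\label{eq:new}
b_t\ge K_1\,\epsilon^{-\kappa_r}\ln(2t/\delta)\qquad\forall t\in[T].
\end{equation}
\begin{enumerate}
\item Run Algorithm \ref{alg:main} with $\epsilon/8$ in place of $\epsilon$. With probability at least $1-\delta$ it delivers at least $(1-\epsilon/4)b_t$ to every $t$. The reward bounds of Theorem \ref{thm:main} apply unchanged.
\item Suppose the instance has margin $\xi\in[\epsilon,1]$, which need not be known. Run the algorithm with $\epsilon/8$ and commitments $(1+\epsilon/2)b$. With probability at least $1-\delta$ it delivers at least $b_t$ to every $t$. If $\OPT\ge\xi b_1$, then on the same event its reward is at least $(1-\epsilon/\xi)\OPT$. Whatever the size of $\OPT$, its expected reward is at least $(1-\delta-\epsilon/\xi)\OPT$.
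\end{enumerate}
\end{corollary}

Condition \eqref{eq:new} is needed even for a weaker goal, which tolerates a shortfall as well as a loss of reward.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,t_0>0$ with the following property. Let $r\ge1$, $\epsilon\in(0,c]$, $\xi\in[\epsilon,1]$, $\delta\in(0,1/8]$ and $0<b_1\le\cdots\le b_T$. Consider the instances, of any length $n$, that satisfy Assumptions 1--4 and have $m=2$, commitments $b$, margin $\xi$ and $\OPT\ge\xi b_1$. Suppose that on each of them an $r$-refresh algorithm, with probability at least $1-\delta$, delivers at least $(1-\epsilon)b_t$ to every $t$ and earns at least $(1-\epsilon/\xi)\OPT$. Then
\[
b_t\ge c\,\epsilon^{-\kappa_r}\ln(2t/\delta)\qquad\text{whenever }t_0r^4\le t\le T.
\]
\end{theorem}

The proofs are in Section \ref{sec:proofs}.

\medskip
\noindent\textbf{Remarks}

\noindent(1) For $r=1$ and $\delta=\epsilon$, condition \eqref{eq:new} follows from $b_1=\Omega(\epsilon^{-3}\log(T/\epsilon))$. So the term $T\log(m^2n)$ in \eqref{eq:old} can be removed, and by Theorem \ref{thm:lower} the other term cannot.

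\noindent(2) Let all commitments equal $B$, and let $T\ge t_0r^4$ and $\delta\le1/8$. On instances with margin $\xi$ and $\OPT\ge\xi B$, the best competitive ratio that can be guaranteed together with exact feasibility, with probability $1-\delta$, is
\[
1-\Theta\bigg(\frac1\xi\Big(\frac{\ln(2T/\delta)}{B}\Big)^{\frac{2^r-1}{2^{r+1}-1}}\bigg),
\]
as long as the argument of $\Theta$ is below a small absolute constant. The exponents are $\frac13,\frac37,\frac7{15},\ldots$, and the constants do not depend on $r$.

\noindent(3) If $2^r-1\ge\log_2(1/\epsilon)$, then $\epsilon^{-\kappa_r}\le2\epsilon^{-2}$. Conversely, $\epsilon^{-\kappa_r}=O(\epsilon^{-2})$ forces $r\ge\log_2\log_2(1/\epsilon)-O(1)$.

\noindent(4) Theorem \ref{thm:main} places no lower bound on the commitments. With $\epsilon=1/n$ and $r=\lceil\log_2(1+\log_2n)\rceil$, every shortfall is $O(\sqrt{b_t\ln(2t/\delta)})$. A bound stated in terms of the smallest commitment, as in \cite{GM}, gives $O(b_t\sqrt{\ln(T/\delta)/b_1})$. This is larger by a factor of order at least $\sqrt{b_t/b_1}$.

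\noindent(5) Our serving rule is randomized, while that of \cite{SSC} uses one price vector. Without an assumption that excludes ties, some randomization is unavoidable. Let all sessions be identical, with one click that can go to either of two partners, and let $b_1=b_2=n/3$. A deterministic rule fixed after $\epsilon n$ sessions leaves one partner with at most $\epsilon n$ clicks.

\section{Conclusion}
We have determined, up to absolute constants, how large traffic commitments must be when the serving rule is refreshed $r$ times. The second refresh lowers the exponent of $1/\epsilon$ from $3$ to $7/3$, and about $\log\log(1/\epsilon)$ refreshes lower it to $2$. The results are theoretical. We have run no experiments, and the constants are large and not optimized. Two questions are not addressed here:
\begin{itemize}
\item Theorem \ref{thm:lower} uses separate constraints for separate time scales. When $T$ is small compared with $r$, does adaptive timing of the refreshes help?
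\item As in \cite{SSC}, predicted clicks are treated as exact. How does the trade-off change when the predictions are themselves retrained at each refresh?
\end{itemize}

\section{Proofs}\label{sec:proofs}
Three auxiliary lemmas lead to the guarantee for one refresh, Lemma \ref{lem:refresh}. A fifth lemma serves the lower bound. The proofs of the theorems follow.

Fix the parameters of one refresh. Assumptions 2 and 4 give $b_t\le n$, so for $t\in J$,
\begin{equation}\label{eq:units}
1000\le\rho_t\le w_t,\qquad w_t\rho_tL_t=s.
\end{equation}
We allow part of a delivery to be discarded, and define the set of outcomes of session $k$ as
\[
X_k=\big\{(\langle C_k,P\rangle,q):\ P\in\mathcal B,\ \ 0\le q_t\le w_t\langle A_{kt},P\rangle\ \ \forall t\in J\big\}.
\]
An outcome $(c,q)$ is \emph{optimal at} $\lambda\ge0$ if it maximizes $c+\lambda\cdot q$ over $X_k$.

\begin{lemma}\label{lem:dual}
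\begin{enumerate}[label=(\alph*)]
\item Outside tie-breaking mode, $(c_k(\lambda),a_k(\lambda))$ is optimal at $\lambda$.
\item If $(c,q)\in X_k$ is optimal at $\lambda$ and $(c',q')\in X_k$ is optimal at $\lambda'$, then $(\lambda-\lambda')\cdot(q-q')\ge0$.
\item Let $\mathrm{LP}(V,\beta)$ be feasible, with dual prices $\mu$. Then there are outcomes $(c_k,q_k)\in X_k$, $k\in V$, that are optimal at $\mu$ and satisfy $q(V)=\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Discarding does not help when $\lambda\ge0$, and a linear function on $\mathcal B$ attains its maximum at a permutation matrix.

(b) Add the two optimality inequalities.

(c) By linear programming duality, each matrix $P_k$ of an optimal solution maximizes $\langle C_k+\sum_t\mu_tw_tA_{kt},P\rangle$ over $\mathcal B$, and $\mu_t=0$ for every slack constraint. Scale down the deliveries to each slack constraint until it is tight. This preserves optimality at $\mu$.
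\end{proof}

\begin{lemma}\label{lem:weights}
In Algorithm \ref{alg:learn} let $x=\frac1s\sum_i(g_{it})_{t\in J}$ and $\Delta=\|x^-\|_\infty$. Then
\[
\frac1s\sum_{i=1}^s\lambda_i\cdot g_i\le R(4-\Delta).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:units}, $|\theta_tg_{it}|\le\theta_tw_t=1/\rho_t\le1/2$, so the weights stay positive and $\nu$ is well defined. For $t\in J\cup\{0\}$ let
\[
\Phi_t(p)=\frac{\ln(1/p_t)}{\theta_t}+\sum_{l\in J\cup\{0\}}\frac{p_l}{\theta_l}.
\]
In step $i$ write $\tilde p_l=p_l(1-\theta_lg_{il})$ and $p'_l=\tilde p_le^{\theta_l\nu}$. We have $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, and $1-e^{-z}\le z$ for all $z$. Hence
\begin{align*}
\Phi_t(\tilde p)-\Phi_t(p)&\le g_{it}+\theta_tg_{it}^2-\lambda_i\cdot g_i/R,\\
\Phi_t(p')-\Phi_t(\tilde p)&=-\nu+\sum_lp'_l\,\frac{1-e^{-\theta_l\nu}}{\theta_l}\le0.
\end{align*}
Initially $\Phi_t\le s+s/L_1\le2s$, where for $t=0$ we use $p_0\ge1/2$. At the end $\Phi_t\ge0$. Therefore
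\[
\frac1{Rs}\sum_i\lambda_i\cdot g_i\le2+\frac1s\sum_i(g_{it}+\theta_tg_{it}^2).
\]
If $\Delta=0$, take $t=0$. Otherwise take $t$ with $x_t=-\Delta$. Since $g_{it}\ge-\beta_t$, we have $\theta_tg_{it}^2\le|g_{it}|/\rho_t\le(g_{it}+2\beta_t)/\rho_t$. The average of this over $i$ is at most $2$, because $x_t<0$ and $\beta_t\le\rho_t$.
\end{proof}

Hoeffding \cite[Theorem 4]{Hoeffding} proved that a continuous convex function of the sum of a sample from a finite list has no larger expectation without replacement than with replacement. Let $V$ be a uniformly random $s$-element subset of a finite set $U$. Let $Y_k\in[0,1]$, $k\in U$, have means $\phi(k)$ and be independent of each other and of $V$. Apply Hoeffding's theorem to the list $(\ln\E e^{\theta Y_k})_{k\in U}$, and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\theta\sum_{k\in V}Y_k\Big)\le\exp\big((\theta+\theta^2)s\,\phi(U)\big)\qquad(|\theta|\le1).
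\end{equation}

\begin{lemma}\label{lem:sampling}
Let $v_1,\ldots,v_N$ be a uniformly random ordering of a set $V_0$, and let $V_i=\{v_{i+1},\ldots,v_N\}$. Let $1\le s\le N$, $\eta\in(0,1]$ and $w,L>0$, and put $\gamma=wL/(\eta s)$.
\begin{enumerate}[label=(\alph*)]
\item Fix $\phi:V_0\to[0,w]$. With probability at least $1-4e^{-L}$, the bound $|\phi(V)-\phi(V_0)|\le\eta\phi(V_0)+\gamma$ holds for $V=\{v_1,\ldots,v_s\}$ and for all $V=V_i$ with $i\le N-s$.
\item Let $2s\le N$ and $\eta\le1/3$. For $i\le s$ let $\phi_i:V_0\to[0,w]$ be determined by $v_1,\ldots,v_{i-1}$. Put $\hat\phi=\frac1s\sum_i\phi_i(v_i)$ and $\bar\phi=\frac1s\sum_i\phi_i(V_s)$. With probability at least $1-4e^{-L}$,
\[
|\bar\phi-\hat\phi|\le3\eta\hat\phi+3\gamma.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling we may take $w=1$. Let $\theta=\pm\eta$.

(a) For the first set, apply Markov's inequality to \eqref{eq:mgf}. The sequence $\phi(V_i)$ is a martingale, and $V_{N-s}$ is a uniform $s$-element subset. For the other sets, apply Doob's maximal inequality to $\exp(\theta s\phi(V_i))$, and bound the final expectation by \eqref{eq:mgf}. Each of the four one-sided bounds fails with probability at most $e^{-L}$.

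(b) Put $\phi'=\frac1s\sum_i\phi_i(V_{i-1})$. We claim that
\begin{equation}\label{eq:transfer}
\E\exp\big(s\theta F-s(\theta+\theta^2)\phi'\big)\le1\qquad\text{for }F=\hat\phi\text{ and for }F=\bar\phi.
\end{equation}
For $\hat\phi$, condition successively and use \eqref{eq:mgf} for a single draw. For $\bar\phi$, fix $i$ and condition on $v_1,\ldots,v_{i-1}$. Then $\phi_i$ is fixed, and $V_s$ is a uniform subset of $V_{i-1}$ of size $N-s\ge s$. The average $\phi_i(V_s)$ is the mean of the averages over the $s$-element subsets of $V_s$. So Jensen's inequality and \eqref{eq:mgf} give $\E e^{Z_i}\le1$, where
\[
Z_i=s\theta\phi_i(V_s)-s(\theta+\theta^2)\phi_i(V_{i-1}).
\]
By convexity $\E\exp(\frac1s\sum_iZ_i)\le1$, which is \eqref{eq:transfer}.

By Markov's inequality, with probability at least $1-4e^{-L}$ both $\hat\phi$ and $\bar\phi$ are within $\eta\phi'+\gamma$ of $\phi'$. In that case $\phi'\le\frac32(\hat\phi+\gamma)$, and $|\bar\phi-\hat\phi|\le2\eta\phi'+2\gamma\le3\eta\hat\phi+3\gamma$.
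\end{proof}

\begin{lemma}\label{lem:refresh}
Let $1\le s\le n/4$ and $U=U_{2s}$. With probability at least $1-21\sum_te^{-L_t}$, the output of Algorithm \ref{alg:learn} has the following property. If a uniformly random session of $U$ is ranked with a uniformly random vector from the list, then its expected reward is at least $c^*(U)$, and its expected delivery to each $t\in[T]$ is at least
\begin{equation}\label{eq:rate}
\frac{b_t}n\Big(1-\frac{1000}{\rho_t}\Big)=\frac{b_t}n-1000\sqrt{\frac{b_tL_t}{ns}}.
\end{equation}
The upper bound on rewards in Assumption 4 is not needed.
\end{lemma}
\begin{proof}
For $t\notin J$ the bound \eqref{eq:rate} is negative. If $J=\emptyset$, every session earns its maximum reward. So assume $J\ne\emptyset$, and put $\delta'=\sum_te^{-L_t}$.

\medskip\noindent\textbf{Part 1: reference solutions.}
By discarding deliveries of $P^*$ we obtain outcomes $(c_k^*,q_k^*)$ with $q^*([n])=\rho$. Lemma \ref{lem:dual}(c), applied with $V=[n]$, gives two more families of outcomes:
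\begin{itemize}
\item $(c_k',q_k')$, optimal at some $\mu'\ge0$, with $q'([n])=\rho-250\cdot\one$;
\item $(c_k^\circ,q_k)$, optimal at some $\mu\ge0$, with $q([n])=\beta=\rho-750\cdot\one$.
\end{itemize}
None of these depends on the arrival order. Let $\mathcal E$ be the event that the averages of $q^*$, $q'$ and $q$ over $S$, and over every $U_i$ with $i\le2s$, are within $2$ of their averages over $[n]$ in every coordinate. Apply Lemma \ref{lem:sampling}(a) to coordinate $t$ with $w=w_t$, $\eta=1/\rho_t$ and $L=L_t$. Then $\gamma=1$ by \eqref{eq:units}, and the means are at most $\rho_t$. So $\Pr(\mathcal E)\ge1-12\delta'$.

\medskip\noindent\textbf{Part 2: the scale of the prices.}
Suppose $S$ satisfies its conditions in $\mathcal E$. Then $q'(S)\ge\rho-500\cdot\one$, so the sample program is feasible. Lemma \ref{lem:dual}(c) gives outcomes optimal at $\hat\lambda$ whose deliveries $\hat q_k$ satisfy $\hat q(S)=\rho-500\cdot\one$. Averaging Lemma \ref{lem:dual}(b) over $S$ gives
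\[
(\mu'-\hat\lambda)\cdot(q'(S)-\hat q(S))\ge0,\qquad(\hat\lambda-\mu)\cdot(\hat q(S)-q(S))\ge0.
\]
All coordinates of $q'(S)-\hat q(S)$ and of $\hat q(S)-q(S)$ lie in $[248,252]$. The prices are non-negative, so $\|\mu\|_1\le2\|\hat\lambda\|_1\le4\|\mu'\|_1$. Consequently
\begin{equation}\label{eq:scale}
\|\mu\|_1\le R/2,\qquad\text{and}\qquad\|\mu'\|_1\ge R/8\ \text{ if }\hat\lambda\ne0.
\end{equation}
For $i\in[s]$ and $k\in[n]$ define
\[
M_i(k)=(\lambda_i-\mu)\cdot(a_k(\lambda_i)-q_k).
\]
If $\hat\lambda\ne0$, then $M_i(k)\ge0$ by Lemma \ref{lem:dual}(a) and (b). If $\hat\lambda=0$, then $\mu=0$, so $q_k$ is dominated by the delivery of a mixture of reward-maximizing permutations. Tie-breaking mode maximizes the price term among those permutations, so again $M_i(k)\ge0$. Moreover $\|\lambda_i-\mu\|_1\le2R$, and $w_t\le s/(1000L_1)$ by \eqref{eq:units}. Hence
\begin{equation}\label{eq:Mrange}
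0\le M_i(k)\le\frac{Rs}{500L_1}.
\end{equation}
The concentration bounds in Parts 3 and 4 are applied conditionally on such a first block $k_1,\ldots,k_s$, which fixes $R$. The resulting events are then intersected with $\mathcal E$.

\medskip\noindent\textbf{Part 3: the second block.}
Let $Y_i=(\lambda_i-\mu)\cdot q_{k_{s+i}}/(2R)$, and let $\E_i$ denote expectation given the first $s+i-1$ arrivals. Put $\theta=L_1/s$. Since $|\theta Y_i|\le1$, we have $\E_ie^{-\theta Y_i}\le\exp(-\theta\E_iY_i+\theta^2\E_iY_i^2)$. By successive conditioning and Markov's inequality, with probability at least $1-e^{-L_1}$,
\[
\sum_iY_i\ge\sum_i\E_iY_i-\theta\sum_i\E_iY_i^2-s.
\]
On $\mathcal E$ we have $\|q(U_{s+i-1})-\beta\|_\infty\le2$, and so $2R\,\E_iY_i\ge(\lambda_i-\mu)\cdot\beta-4R$. Also on $\mathcal E$, Cauchy--Schwarz and $q_{kt}^2\le w_tq_{kt}$ give $\E_iY_i^2\le\max_tw_t\rho_t\le1/\theta$. Therefore
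\begin{equation}\label{eq:noise}
\frac1s\sum_i(\lambda_i-\mu)\cdot(q_{k_{s+i}}-\beta)\ge-8R.
\end{equation}
Now average over $i$ the identity
\[
\lambda_i\cdot g_i=M_i(k_{s+i})+\mu\cdot g_i+(\lambda_i-\mu)\cdot(q_{k_{s+i}}-\beta).
\]
Put $\hat M=\frac1s\sum_iM_i(k_{s+i})$, and let $x$ and $\Delta$ be as in Lemma \ref{lem:weights}. By \eqref{eq:scale}, $\mu\cdot x\ge\mu\cdot x^+-R\Delta/2$. Lemma \ref{lem:weights} and \eqref{eq:noise} now give
\begin{equation}\label{eq:key}
\hat M+\mu\cdot x^++\tfrac12R\Delta\le12R.
\end{equation}
All three terms on the left are non-negative. In particular $\Delta\le24$.

\medskip\noindent\textbf{Part 4: deliveries on the unseen sessions.}
Let $\bar a$, $\bar c$ and $\bar M$ be the averages of $a_k(\lambda_i)$, $c_k(\lambda_i)$ and $M_i(k)$ over $i\in[s]$ and $k\in U$. Apply Lemma \ref{lem:sampling}(b), with $V_0=U_s$, to coordinate $t$ of $a_k(\lambda_i)$, taking $w=w_t$, $\eta=1/\rho_t$ and $L=L_t$. Here $\hat\phi=\beta_t+x_t$ and $\gamma=1$, so
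\[
|\bar a_t-\beta_t-x_t|\le3(\beta_t+x_t)/\rho_t+3\le6+x_t^+.
\]
Together with $\Delta\le24$, this gives
\begin{equation}\label{eq:abar}
\beta_t-30\le\bar a_t\le\beta_t+2x_t^++6\qquad\forall t\in J.
\end{equation}
Apply the same lemma to $M_i$, with the range \eqref{eq:Mrange}, $\eta=1/3$ and $L=L_1$. This gives
\begin{equation}\label{eq:Mbar}
\bar M\le2\hat M+R.
\end{equation}
The total failure probability is at most $(12+1+4+4)\delta'=21\delta'$. Dividing the lower bound $\bar a_t\ge\rho_t-780$ by $w_t$ proves \eqref{eq:rate}.

\medskip\noindent\textbf{Part 5: reward on the unseen sessions.}
If $\hat\lambda=0$, every session earns its maximum reward, so $\bar c\ge c^*(U)$. Otherwise, optimality at $\lambda_i$ and then at $\mu$ gives
\begin{align*}
c_k(\lambda_i)&\ge c_k^\circ+\lambda_i\cdot(q_k-a_k(\lambda_i))\\
&=c_k^\circ+\mu\cdot(q_k-a_k(\lambda_i))-M_i(k)\\
&\ge c_k'+\mu\cdot(q_k'-a_k(\lambda_i))-M_i(k).
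\end{align*}
On $\mathcal E$ we have $q'(U)\ge\beta+498\cdot\one$, so $q'(U)-\bar a\ge-2x^+$ by \eqref{eq:abar}. Average over $i$ and $k$, and use \eqref{eq:Mbar} and \eqref{eq:key}:
\[
\bar c\ge c'(U)-2\mu\cdot x^+-2\hat M-R\ge c'(U)-25R.
\]
Relaxing the commitments by $250$ gains more than this loss. Indeed, optimality at $\mu'$, the event $\mathcal E$ and \eqref{eq:scale} give
\[
c'(U)\ge c^*(U)+\mu'\cdot(q^*(U)-q'(U))\ge c^*(U)+246\,R/8.
\]
Since $246/8>25$, we conclude that $\bar c\ge c^*(U)$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $1\le D\le B$ be integers and $x\in[0,1/2]$. Let $p$ and $q$ be the mass functions of $\mathrm{Bin}(B-D,x)$ and $\mathrm{Bin}(B,x)$. Then
\[
\sum_{k,l}\min\{p(k)q(l),\,q(k)p(l)\}\ge\tfrac12\exp(-4xD^2/B).
\]
\end{lemma}
\begin{proof}
The case $x=0$ is trivial. Otherwise, for $0\le k\le B-D$,
\[
\ln\frac{p(k)}{q(k)}=\sum_{i=0}^{D-1}\ln\frac{1-k/(B-i)}{1-x}\le D\,\frac{x-k/B}{1-x}.
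\]
The mean of $p$ is $(B-D)x$, so $\E_p\ln(p/q)\le2xD^2/B$. By Jensen's inequality, $\sum_k\sqrt{p(k)q(k)}\ge\exp(-xD^2/B)$. For any two mass functions $f$ and $f'$, Cauchy--Schwarz gives $\sum\min\{f,f'\}\ge\frac12(\sum\sqrt{ff'})^2$. Apply this to $f=p\otimes q$ and $f'=q\otimes p$, for which $\sum\sqrt{ff'}=(\sum\sqrt{pq})^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The serving rule changes at most $r$ times. We have $n_j\le n/8$ for $j\ge1$, and $n_r\le\epsilon n$. Let $\mathcal G$ be the event that the conclusion of Lemma \ref{lem:refresh} holds at every refresh with $s_j\ge1$. It fails with probability at most
\[
21\sum_{j\ge1}\sum_{t\ge1}\frac{\delta}{70\cdot2^jt^2}\le\frac\delta2.
\]

We first compare realized totals with their conditional means. Let $F$ be the total reward, or the total delivery to one constraint. Treat the first $n_r$ sessions as an additional phase. Let $F'$ be the sum, over all phases, of the expected contribution of the phase to $F$ given the history at its start. Given that history, the rule is fixed and the sessions of the phase form a uniform subset of those remaining. Applying \eqref{eq:mgf} phase by phase gives $\E\exp(-\eta F+(\eta-\eta^2)F')\le1$ for $\eta\in(0,1]$. So $F\ge(1-\eta)F'-L/\eta$ with probability at least $1-e^{-L}$. It follows that, for fixed $H,E\ge0$ and $L>0$,
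\begin{equation}\label{eq:serve}
\Pr\big(F'\ge H-E\ \text{ and }\ F<H-E-2\sqrt{LH}\big)\le e^{-L}.
\end{equation}
To see this, take $\eta=\sqrt{L/H}$ if $L\le H$. If $L>H$, the event is empty because $F\ge0$.

\medskip\noindent\textbf{Part 1.}
Put $\ell_t=\ln(2t/\delta)\ge\ln4$. Then $L_{j,t}\le2\ell_t+(j+4)\ln2\le3\cdot2^j\ell_t$. On $\mathcal G$, the conditional expected delivery to $t$ per session of phase $j$ is at least
\[
\frac{b_t}n-\frac{2000}n\sqrt{\frac{b_tL_{j,t}}{y_j}}.
\]
If $s_j\ge1$, this follows from \eqref{eq:rate} and $s_j\ge y_jn/4$. If $s_j=0$, the expression is negative, because $y_j<2/n$ and $b_t\le n$.

Phase $j$ has at most $y_{j-1}n$ sessions, and $y_{j-1}^2/y_j=8^{2-j}/u$ by \eqref{eq:schedule}. So on $\mathcal G$,
\begin{align*}
F'&\ge(1-\epsilon)b_t-2000\sum_{j=1}^r\sqrt{3\cdot2^j\cdot8^{2-j}\,b_t\ell_t/u}\\
&\ge(1-\epsilon)b_t-28000\sqrt{b_t\ell_t/u}.
\end{align*}
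Apply \eqref{eq:serve} with $H=b_t$ and $L=\ln(8t^2/\delta)\le2\ell_t$. The failure probabilities sum over $t$ to at most $\delta/4$. Since $1/u=\epsilon^{2-\kappa_r}\ge1$, the claim follows with $K_0=30000$.

\medskip\noindent\textbf{Part 2.}
Put $L=\ln(16/\delta)\le3\ln(2/\delta)$. We may assume $\OPT\ge L$, since otherwise the claim is trivial. Apply Lemma \ref{lem:sampling}(a) to $c^*$ with $s=\lceil n/2\rceil$, $w=1$ and $\eta=\sqrt{L/\OPT}$. We need only the lower bound on the sets $U_i$. By the proof of that lemma, it fails with probability at most $e^{-L}=\delta/16$. It states that
\[
c^*(U_i)\ge\frac{\OPT-3\sqrt{L\,\OPT}}n\qquad\forall i\le\lfloor n/2\rfloor.
\]
On $\mathcal G$, a phase that starts after $i$ arrivals has conditional expected reward at least $c^*(U_i)$ per session. For phases served with zero prices this is immediate, and for the others it is Lemma \ref{lem:refresh}. Hence $F'\ge\OPT-3\sqrt{L\,\OPT}$. By \eqref{eq:serve}, $F\ge\OPT-5\sqrt{L\,\OPT}$, except with a further probability $\delta/16$.

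Parts 1 and 2 together fail with probability at most $\delta/2+\delta/4+\delta/8<\delta$.

\medskip\noindent\textbf{Part 3.}
For $i\le n/2$, the variable $c^*(U_i)$ has mean $\OPT/n$ and is at most $2\OPT/n$. Its expectation restricted to $\mathcal G$ is therefore at least $(1-\delta)\OPT/n$. Rewards are non-negative, so summing over the phases gives $\E F=\E F'\ge(1-\delta)\OPT$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take $K_1=512K_0^2$.

\medskip\noindent\textbf{Part 1.}
We have $(\epsilon/8)^{2-\kappa_r}\le8\epsilon^{2-\kappa_r}$. By \eqref{eq:new}, the square-root term in Part 1 of Theorem \ref{thm:main} is then at most $\epsilon b_t/8$.

\medskip\noindent\textbf{Part 2.}
We use a mixing argument, as in \cite{Zhang}. Combine $P^*$ with a solution that is feasible for $(1+\xi)b$, giving the latter weight $\epsilon/(2\xi)$. The mixture is feasible for $(1+\epsilon/2)b$. So the optimum $\OPT'$ for these commitments satisfies $(1-\frac{\epsilon}{2\xi})\OPT\le\OPT'\le\OPT$. By Part 1, the deliveries are at least $(1-\epsilon/4)(1+\epsilon/2)b_t\ge b_t$. If $\OPT\ge\xi b_1$, then
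\[
K_0\sqrt{\OPT'\ln(2/\delta)}\le K_0\,\OPT\sqrt{\frac{\ln(2/\delta)}{\xi b_1}}\le\frac{\epsilon}{2\xi}\OPT.
\]
The two reward bounds now follow from Parts 2 and 3 of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $c=10^{-9}$. Take $t_0\ge400$ such that $\sqrt t\exp(-t^{1/4}/4)\le1/2$ for all $t\ge t_0$. Fix $t$ with $t_0r^4\le t\le T$, and put
\[
B=\lceil\max\{b_t,1/\epsilon\}\rceil,\qquad\zeta=3\epsilon,\qquad v=(32\zeta)^{1/(2^r-1)},\qquad Z=8\cdot33^2\,v\zeta^2B.
\]
Since $v\le96\epsilon^{\kappa_r-2}$, we have $Z\le10^7\epsilon^{\kappa_r}B$. We construct a random instance and show that the algorithm fails too often unless $Z$ is large. For the analysis, we generate the arrival order by giving the sessions independent uniform times in $(0,1]$.

\medskip\noindent\textbf{Part 1: the time scales.}
We define levels $j$. Each has a scale $\tau_j$, a time window, and a decision time $x_j$.
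\begin{itemize}
\item If $v\le1/4$, the levels are $j=0,\ldots,r$, and $\tau_j=2^jv^{2^j-1}$. Put $x_j=\tau_{j+1}$ for $j<r$, and $x_r=0$. The window is $(x_j,\tau_j]$. Note that $\tau_{j+1}\le\tau_j/2$ and $\tau_r\ge32\zeta$.
\item If $v>1/4$, there is only level $0$. It has $\tau_0=1$, $x_0=1/2$ and window $(0,1/2]$.
\end{itemize}
In both cases the window has length at least $\tau_j/2$, and $x_j\le\min\{1/2,\,2^{1-j}v\tau_j^2\}$. Put $D_j=\lceil32\zeta B/\tau_j\rceil$. Then $D_j\le B$ and $D_j\le33\zeta B/\tau_j$, so
\begin{equation}\label{eq:info}
4x_jD_j^2/B\le2^{-j}Z.
\end{equation}

\medskip\noindent\textbf{Part 2: the instance.}
Level $j$ has $j+2$ groups, each made of $h=\lceil\sqrt t\rceil$ gadgets. There are at most $5r^2\le\sqrt t/4$ groups in total, and so at most $t/2$ gadgets. Give each gadget its own two constraints from $[t]$. For such a constraint $t'$, a \emph{click} means $b_{t'}/B\le1$ units, so that its commitment is $B$ clicks. In each gadget, independently and uniformly, choose one of the two constraints to be \emph{needy}.

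With $m=2$ and only the top slot counting, a session is a choice between two arbitrary options. The sessions are as follows. Rewards and deliveries that are not mentioned are zero.
\begin{itemize}
\item A gadget of level $j$ has $2B$ sessions. Of these, $B-D_j$ \emph{forced} sessions give a click to the needy constraint under both rankings, and $B$ forced sessions do the same for the other constraint. Each of the $D_j$ \emph{free} sessions gives a click to whichever of the two constraints the algorithm chooses.
\item There are $\lceil\xi B\rceil$ \emph{reserve} sessions. Each either earns reward $1$, or gives one click to every constraint of every gadget.
\item There are $\lceil2b_T\rceil$ \emph{padding} sessions. Under both rankings, each gives one unit to every constraint outside the gadgets.
\end{itemize}
The number of sessions does not depend on the random choices. Sending all free sessions to needy constraints meets every commitment, so $\OPT=\lceil\xi B\rceil\in[\xi b_1,2\xi B]$. Spending the reserve sessions on clicks as well shows that the instance has margin $\xi$. Thus every realization belongs to the class in the theorem.

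Call a free session \emph{wasted} if it goes to the constraint that is not needy. A run that earns $(1-\epsilon/\xi)\OPT$ spends at most $2\epsilon B$ reserve sessions on clicks. If it also wastes more than $\zeta B$ sessions of one gadget, the needy constraint receives fewer than $(1-\epsilon)B$ clicks. So a successful run wastes at most $\zeta B$ sessions in each gadget.

\medskip\noindent\textbf{Part 3: active gadgets.}
Give each free session an independent coin, uniform in $[0,1]$. We realize the random choice of the serving rule as follows: the session goes to the first constraint of its gadget exactly when its coin is at most the probability that the rule gives to this option.

Call a gadget of level $j$ \emph{crowded} if the window of level $j$ contains more than $\zeta B$ of its free sessions with coin below $1/2$, and more than $\zeta B$ with coin above $1/2$. Each of these two counts is binomial, with mean at least $D_j\tau_j/4\ge8\zeta B\ge8$. By Chebyshev's inequality, each is at most $\zeta B$ with probability at most $8/49$. So a gadget is crowded with probability at least $1/2$.

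Next, let $N$ be the pair of numbers of forced sessions for the two constraints that arrive by time $x_j$. Depending on which constraint is needy, its law is $f_1=p\otimes q$ or $f_2=q\otimes p$, with $p$ and $q$ as in Lemma \ref{lem:overlap}. When constraint $i\in\{1,2\}$ of the gadget is needy, use extra randomness to mark the gadget \emph{hidden} with probability $\min\{f_1(N),f_2(N)\}/f_i(N)$. Given $N$ and the event that the gadget is hidden, the needy constraint is uniform. This remains true given the times of those forced arrivals, since their law given $N$ is the same in both cases.

Call a gadget \emph{active} if it is crowded and hidden. These two events are independent, and different gadgets are independent. By Lemma \ref{lem:overlap} and \eqref{eq:info}, a gadget of level $j$ is active with probability at least $\frac14e^{-2^{-j}Z}$. The probability that every group contains an active gadget is therefore at least
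\[
\Pi:=\prod_j\Big(1-\exp\big(-\tfrac h4e^{-2^{-j}Z}\big)\Big)^{j+2}.
\]

\medskip\noindent\textbf{Part 4: the algorithm must guess.}
For each gadget of level $j$ we define a \emph{guess} of its needy constraint, determined by the run up to time $x_j$. We claim that in a successful run there is a level at which the guesses for all active gadgets are correct.

Suppose $v\le1/4$. Stamp each refresh with the time of the last session seen before it. Consider the rule in force after all refreshes stamped at or before $x_j$. The guess is the constraint to which this rule sends a free session of the gadget with probability at least $1/2$, with ties going to the first constraint. There are $r+1$ disjoint windows and at most $r$ refreshes, so the window of some level $j$ contains no refresh. That whole window is served by the rule just described. A crowded gadget of level $j$ sends more than $\zeta B$ free sessions to its guess. By Part 2, the guess must be correct.

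Suppose $v>1/4$. The guess is the constraint that has received more of the gadget's free sessions by time $1/2$, with ties going to the first. In a crowded gadget it has received more than $\zeta B$, so again it must be correct. This proves the claim.

Now fix a level $j$ and condition on which gadgets are active. Condition further on the algorithm's internal randomness, on the times and coins of all sessions that are not forced, on all gadgets of other levels, and on the forced arrivals of level $j$ up to time $x_j$. The guesses of level $j$ are then fixed. The needy constraints of its active gadgets are still independent and uniform. If every group contains an active gadget, level $j$ has at least $j+2$ active gadgets. All their guesses are correct with probability at most $2^{-j-2}$, and these bounds sum over $j$ to at most $1/2$.

So the algorithm fails on the random instance with probability at least $\Pi/2$. It fails on each realization with probability at most $\delta$, and hence
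\begin{equation}\label{eq:Pi}
\Pi\le2\delta\le1/4.
\end{equation}

\medskip\noindent\textbf{Part 5: the bound on $b_t$.}
If $Z\le\frac14\ln t$, then $\Pi\ge1-\sqrt t\exp(-t^{1/4}/4)\ge1/2$, which contradicts \eqref{eq:Pi}. So $4Z\ge\ln t$.

Concavity gives $1-e^{-\alpha z}\ge z(1-e^{-\alpha})$ for $z\in[0,1]$ and $\alpha\ge0$. Since $\sum_{j\ge0}(j+2)2^{-j}=6$, we get
\[
\Pi\ge e^{-6Z}\big(1-\sqrt t\,e^{-h/4}\big)\ge\tfrac12e^{-6Z}.
\]
By \eqref{eq:Pi}, $6Z\ge\ln\frac1{4\delta}$. Adding the two bounds gives $10Z\ge\ln\frac t{4\delta}\ge\frac12\ln(2t/\delta)$. As $Z\le10^7\epsilon^{\kappa_r}B$, we obtain
\[
B\ge5c\,\epsilon^{-\kappa_r}\ln(2t/\delta).
\]
Because $\epsilon\le c$ and $\kappa_r\ge2$, the right side is at least $5/\epsilon>\lceil1/\epsilon\rceil$. Therefore $B=\lceil b_t\rceil\le2b_t$, and the theorem follows.
\end{proof}

\end{document}
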